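Claude

*Autonomous unpublished manuscript*

Probabilités/*Probability Theory*

# A Gaussian Isoperimetric Inequality with Remainder for Suprema of Bounded Empirical Processes

**Abstract.** Let $Z$ be the supremum, over an arbitrary countable class, of the absolute values of sums of independent centered variables with values in $[-1,1]$. Let $q(z)$ be its quantile of order $\Phi(z)$. We prove that, for all $z<z'$,
$$q(z')-q(z)\le \sqrt v\,(z'-z)+C\big(1+(z'-z)(|z|+|z'|)\big),$$
where $C$ is an absolute constant and $v$ is at most the variance factor in Bousquet's inequality [5]. This is the inequality of Borell and Sudakov–Tsirelson for Gaussian suprema, up to a remainder of optimal order. It extends to penalized suprema, and hence to convex sets for sums of bounded independent vectors. It determines all limit laws of the normalized supremum as $v\to\infty$, and the best coefficient of $\sqrt v$ in Talagrand's inequality at each confidence level.

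**Une inégalité isopérimétrique gaussienne avec reste pour les suprema de processus empiriques bornés**

**Résumé.** *Nous étendons l'inégalité de Borell et Sudakov–Tsirelson, avec un reste d'ordre optimal, aux suprema de valeurs absolues de sommes de variables indépendantes, centrées et à valeurs dans $[-1,1]$. La classe d'indices est dénombrable, sans condition d'entropie.*

## Version française abrégée

Considérons une famille dénombrable de sommes $S(f)=\sum_k f_k(X_k)$, dont les termes sont indépendants, centrés et à valeurs dans $[-1,1]$. Posons
$$Z=\sup_f|S(f)|,\qquad \sigma^2=\sup_f\operatorname{Var}S(f),\qquad \sqrt v=\tfrac12\Big(\sigma+\sqrt{\sigma^2+4\mathbb E[Z]}\Big).$$
Nous montrons que le quantile $q(z)$ d'ordre $\Phi(z)$ de $Z$ diffère d'une fonction croissante et $\sqrt v$-lipschitzienne d'au plus $C(1+z^2)$, où $C$ est universelle. Lorsque $v\to\infty$, les lois limites de $(Z-q(0))/\sqrt v$ sont exactement les images de la loi normale par les contractions croissantes nulles en zéro.

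## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables in a Polish space $\mathcal X$, not necessarily with the same law, and let $Z$ be an integrable function of them. Write $\Phi$ and $\varphi$ for the distribution function and the density of a standard Gaussian variable $G$. We study
$$q(z)=\inf\{y:\ \mathbb P[Z\le y]\ge\Phi(z)\},\qquad z\in\mathbb R .$$
Thus $q(G)$ has the law of $Z$, and $q(0)$ is a median. For the supremum of a Gaussian process with maximal variance $v$, the isoperimetric inequality [3, 17] says that $q$ is $\sqrt v$-Lipschitz. The usual bound $\mathbb P[Z\ge \mathbb E[Z]+\sqrt{2vx}]\le e^{-x}$ is a much weaker consequence.

It is this consequence that has been carried over to empirical processes. After the work of Talagrand [18], Ledoux [11], Massart [14] and Rio [15], Bousquet [5] obtained
$$\mathbb P\Big[Z\ge \mathbb E[Z]+\sqrt{2x(\sigma^2+2\mathbb E[Z])}+x/3\Big]\le e^{-x}\tag{1}$$
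for identically distributed variables and centered functions bounded above by 1. Here $\sigma^2$ is the maximal variance of the sums. Klein and Rio [10] and Samson [16] treated unequal laws and lower deviations. Marchina [13] bounded conditional values-at-risk by martingale comparison methods.

At a fixed level $e^{-x}$, Inequality (1) overestimates the deviation by a fixed factor, however large the variance. It also gives no control of the spacing of nearby quantiles. Gaussian approximation [8] is more precise, but it requires conditions on the entropy of the class.

We show that, for functions bounded on both sides, the isoperimetric statement itself holds for every countable class. The remainder has the order that is already needed for one binomial variable. The closest earlier results in method are Bobkov's inequality [2], its martingale proofs [1, 7], and the inequalities of Bobkov and Götze [6]. The last hold on all product spaces, but give the Gaussian profile only up to a constant factor.

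Let $\mathcal A_k$ be the sigma field of $(X_1,\dots,X_k)$, with $\mathcal A_0$ trivial. Let $\mathbb E_k$ denote integration with respect to $X_k$ alone. Let $Z^{(k)}$ be obtained from $Z$ by replacing $X_k$ with an independent copy, and let $\mathbb E'$ denote integration over the copies. We put
$$g_k=Z-\mathbb E_k[Z],\qquad \Lambda=\sum_{k=1}^n g_k,\qquad \Gamma=\sum_{k=1}^n\mathbb E_k[g_k^2],\qquad \Gamma_+=\sum_{k=1}^n\mathbb E'\big[(Z-Z^{(k)})_+^2\big].$$
Finally, $I=\varphi\circ\Phi^{-1}$ and $H(p)=-p\log p-(1-p)\log(1-p)$. Both functions are concave on $[0,1]$, symmetric about $1/2$, and zero at $0$ and $1$.

## 2. Main Results

We begin with general functions on a product space. As in [5], the sum of the conditional variances need not be bounded. It is enough to control it after adding a multiple of the sum of the first-order differences.

**THEOREM 2.1.** – *Assume that $|g_k|\le2$ a.s. for every $k$. Let $v\ge0$, $K\ge1$ and $b\in[0,2]$, and let $W$ be either $\Gamma$ or $\Gamma_+$. Suppose that for all $x\ge1$,*
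$$\mathbb P\big[\Gamma+b\Lambda>v+K(\sqrt{vx}+x)\big]\le e^{-x}\quad\text{and}\quad \mathbb P\big[W>K(v+x)\big]\le e^{-x}.\tag{2}$$
*Then there is a constant $C$, depending only on $K$, such that for all real $z<z'$,*
$$q(z')-q(z)\le\sqrt v\,(z'-z)+C\big(1+(z'-z)(|z|+|z'|)\big).\tag{3}$$

The constant $K$ does not affect the leading term. Condition (2) holds with $K=1$ if $\Gamma\le v$ a.s.

Our main application is to empirical processes. Let $\mathcal F$ be a nonempty countable set of $n$-tuples $f=(f_1,\dots,f_n)$ of measurable functions from $\mathcal X$ to $[-1,1]$, with $\mathbb E[f_k(X_k)]=0$. Put $S(f)=\sum_kf_k(X_k)$ and
$$\sigma^2=\sup_{f\in\mathcal F}\operatorname{Var}S(f),\qquad m=\mathbb E\Big[\sup_{f\in\mathcal F}|S(f)|\Big],\qquad \sqrt v=\frac{\sigma+\sqrt{\sigma^2+4m}}2 .\tag{4}$$
Then $v=m+\sigma\sqrt v$ and $\sigma^2+m\le v\le\sigma^2+2m$. The upper bounds below therefore remain true with the customary factor $\sigma^2+2m$.

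**THEOREM 2.2.** – *Let $\mathcal F$ be as above, let $\mathrm{pen}:\mathcal F\to\mathbb R$ be bounded below, and let*
$$Z=\sup_{f\in\mathcal F}|S(f)|\qquad\text{or}\qquad Z=\sup_{f\in\mathcal F}\big(S(f)-\mathrm{pen}(f)\big).$$
*Then (3) holds with $v$ given by (4) and an absolute constant $C$.*

The classical consequences of Gaussian isoperimetry follow, each with a remainder. Put $\tau(z)=\mathbb E[(z-G)_+]=z\Phi(z)+\varphi(z)$.

**COROLLARY 2.3.** – *There is an absolute constant $C$ with the following properties. In (a), (b) and (c), $Z$ and $v$ are as in Theorem 2.2.*

*(a) There is a nondecreasing 1-Lipschitz function $T$, with $T(0)=0$, such that*
$$|q(z)-q(0)-\sqrt v\,T(z)|\le C(1+z^2)\quad\text{for all } z .$$

*(b) For $z\ge0$ and either sign,*
$$\mathbb P\big[\pm(Z-q(0))>\sqrt v\,z+C(1+z^2)\big]\le1-\Phi(z).$$

*(c) For $z\in\mathbb R$ and either sign,*
$$\mathbb P\big[\pm(Z-\mathbb E[Z])>\sqrt v\,\tau(z)+C(1+z^2)\big]\le1-\Phi(z).$$

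*(d) Let $S$ be a finite sum of independent centered vectors of norm at most 1 in a separable Banach space. Define $v$ by (4), with $\sigma^2=\sup_{\|x^*\|\le1}\mathbb E[x^*(S)^2]$ and $m=\mathbb E\|S\|$. If $A$ is a convex Borel set and $\mathbb P[S\in A]\ge\Phi(z)$, then for all $t\ge0$,*
$$\mathbb P\big[\operatorname{dist}(S,A)\le\sqrt v\,t+C(1+t|z|+t^2)\big]\ge\Phi(z+t).$$

The last result shows that (a) is the only restriction on the law of $Z$ at the scale $\sqrt v$ that is valid for all classes. Let $\mathcal T$ be the set of nondecreasing 1-Lipschitz functions that vanish at $0$.

**THEOREM 2.4.** – *(a) Along any sequence of instances of Theorem 2.2 with $v\to\infty$, the laws of $(Z-q(0))/\sqrt v$ are tight. Each limit is the law of $T(G)$ for some $T\in\mathcal T$.*

*(b) Conversely, let $T\in\mathcal T$ and $a\in[0,1)$. There is a sequence of instances, with i.i.d. variables, $f_1=\dots=f_n$ and $Z=\sup_f|S(f)|$, such that $v\to\infty$, $\sigma^2/v\to a^2$, and*
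$$(Z-q(0))/\sqrt v\ \longrightarrow\ aG+(1-a)T(G)$$
*in law, with convergence of the means.*

The choice $T(x)=x$ shows that the coefficient $\sqrt v$ in (3) is asymptotically optimal for each limiting ratio $\sigma^2/v\in[0,1)$. Next take $a=0$, and let $T(x)$ be $\min(x,z)$ or $\max(x,-z)$ up to an additive constant. This shows that $\tau(z)$ in Corollary 2.3(c) cannot be decreased for any $z$, whatever remainder depending only on $z$ is allowed. In this sense $\tau(z)$, with $1-\Phi(z)=e^{-x}$, is the exact replacement for the coefficient $\sqrt{2x}$ of (1). At the 5% level the two coefficients are $1.666$ and $2.448$.

Both parts of the remainder are needed. For a centered binomial variable, $q$ has jumps of size one. If the success probability tends to zero and the variance to infinity, the Cornish–Fisher expansion gives $q(z)-q(0)=\sigma z+z^2/6+O(1)$, while $\sqrt v\le\sigma+1$.

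There are two limitations. First, unlike (1), Theorem 2.2 needs a lower bound on the functions, since one variable with values $1$ and $-M$ gives $q$ a jump of size $M+1$. Second, we do not compute $C$ and we do not recover the logarithmic gain of Bennett's bound. The results of [5] remain preferable when $z$ is much larger than $v^{1/6}$.

## 3. Sketch of the proofs

The proofs rest on three lemmas and are given in full in the Appendix. The first lemma is a dual, discrete-time form of the martingale proof of Bobkov's inequality [1, 7]. It keeps the Gaussian constant. Small jumps cost a multiple of the entropy, and large jumps are collected in a separate term.

**LEMMA 3.1.** – *Let $Y$ be $\mathcal A_n$-measurable with values in $[0,1]$, and let $p=\mathbb E[Y]$. There are $\mathcal A_k$-measurable variables $u_k$ and a variable $d\ge0$ such that $\mathbb E_k[u_k]=0$, $d^2+\sum_k\mathbb E_k[u_k^2]=1$ and, for every $\kappa>0$,*
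$$I(p)-\kappa H(p)\le\mathbb E[d\,I(Y)]+\sum_{k=1}^n\mathbb E\Big[(Y-\mathbb E_k[Y])\,u_k\big(1+\tfrac12\mathbf 1_{|u_k|>\kappa}\big)\Big].$$

We apply this to an increasing function of $Z$, and compare $u_k$ with $g_k/\rho$, where $\rho$ is close to $\sqrt v$. The main point is to keep the square $(u_k-g_k/\rho)^2$ that the Cauchy–Schwarz inequality would discard. This square absorbs the large jumps. It also makes the discretization error quadratic, rather than linear, in the slope of the test function.

**LEMMA 3.2.** – *Assume that $|g_k|\le2$ for every $k$, and let $\rho\ge1$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, unimodal, not identically zero, and zero outside an interval of length $2\sqrt\rho$. Let $L(y)$ be its Lipschitz constant on $[y-4,y+4]$. Put $h(y)=\int_{-\infty}^y\chi^2$, $\alpha=h(\infty)$ and $p=\mathbb E[h(Z)]/\alpha$. Then*
$$\begin{aligned}\alpha\Big(I(p)-\frac{32}\rho H(p)\Big)\le{}&\frac1\rho\mathbb E[h(Z)\Lambda]+\mathbb E\Big[\chi(Z)^2\Big(\frac\rho2-\frac\Gamma{2\rho}\Big)\Big]\\&+88\,\mathbb E\Big[L(Z)^2\Big(\rho+\frac\Gamma\rho\Big)\Big]+\mathbb P[\chi(Z)>0].\end{aligned}\tag{5}$$

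The first two terms on the right are linear in $\chi^2$ and no longer involve the $u_k$. We can therefore add the inequalities (5) along a quadratic partition of unity, as in the IMS localization formula for Schrödinger operators [9]. Together with (2), this gives an integral inequality for the distribution function of $Z$ on an interval, with boundary terms. We remove these terms by choosing a nearly extremal interval. Integrating the resulting inequality proves Theorem 2.1.

Theorem 2.2 then follows from a pointwise estimate. Paying for an excess of conditional variance with first-order differences is the idea of Rio [15] and Bousquet [5]; see also [16].

**LEMMA 3.3.** – *Let $\mathcal F$ be finite and $Z=\max_f(S(f)-\mathrm{pen}(f))$. For every $a\in(0,1]$,*
$$a(2-a)\Gamma+2a\Lambda\le\sigma^2+2a\max_f|S(f)| .$$

## Appendix: Detailed Proofs

*Proof of Lemma 3.1.* – Fix $p\in(0,1)$ and $y\in[0,1]$. Put $\delta=y-p$ and $p_t=p+t\delta$. Since $I''=-1/I$ and $H''(x)=-1/(x(1-x))$, Taylor's formula gives
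$$D_I:=I(p)+I'(p)\delta-I(y)=\delta^2\int_0^1\frac{1-t}{I(p_t)}\,dt,$$
$$D_H:=H(p)+H'(p)\delta-H(y)=\delta^2\int_0^1\frac{1-t}{p_t(1-p_t)}\,dt .$$
As $I$ is concave and nonnegative, $I(p_t)\ge(1-t)I(p)$. Hence $D_I\le\delta^2/I(p)$.

For the same reason, $I(p)/I(p_t)$ is at most $p/p_t$ if $p_t\le p$, and at most $(1-p)/(1-p_t)$ if $p_t\ge p$. In both cases
$$\frac1{I(p_t)}\le\frac1{I(p)}\Big(1+\frac{|\delta|}{p_t(1-p_t)}\Big).$$
The two estimates combine into
$$D_I\le\frac{\delta^2}{2I(p)}+\min\Big(\frac{|\delta|}{I(p)}D_H,\ \frac{\delta^2}{2I(p)}\Big).\tag{6}$$

Now let $Y_k=\mathbb E[Y\mid\mathcal A_k]$, $\delta_k=Y_k-Y_{k-1}$ and $d_0=1$. Define
$$\gamma_k^2=\frac{\mathbb E_k[\delta_k^2]}{I(Y_{k-1})^2},\qquad d_k=\frac{d_{k-1}}{\sqrt{1+\gamma_k^2}},\qquad u_k=\frac{d_k\delta_k}{I(Y_{k-1})}.$$
If $Y_{k-1}\in\{0,1\}$, then $\delta_k=0$ and we set $\gamma_k=u_k=0$. The variable $d_k$ is $\mathcal A_{k-1}$-measurable. We have $\mathbb E_k[u_k]=0$ and $\mathbb E_k[u_k^2]=d_{k-1}^2-d_k^2$, so the required normalization holds with $d=d_n$.

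Since $\sqrt{1+\gamma^2}-1\le\gamma^2/2$,
$$(d_{k-1}-d_k)I(Y_{k-1})\le\tfrac12\mathbb E_k[u_k\delta_k].$$
Apply (6) to the pair $(Y_{k-1},Y_k)$. Using the first term of the minimum when $|u_k|\le\kappa$, and the second otherwise, we get
$$d_kD_I\le\tfrac12u_k\delta_k+\kappa D_H+\tfrac12u_k\delta_k\mathbf 1_{|u_k|>\kappa}.$$
Take $\mathbb E_k$ and add the preceding inequality. This gives
$$d_{k-1}I(Y_{k-1})-\mathbb E_k[d_kI(Y_k)]\le\mathbb E_k\big[\delta_ku_k(1+\tfrac12\mathbf 1_{|u_k|>\kappa})\big]+\kappa\big(H(Y_{k-1})-\mathbb E_k[H(Y_k)]\big),$$
which is trivially true if $Y_{k-1}\in\{0,1\}$.

Take expectations, sum over $k$, and use $H(Y)\ge0$. By independence, $\delta_k=\mathbb E[Y-\mathbb E_k[Y]\mid\mathcal A_k]$, and the lemma follows. □

*Proof of Lemma 3.2.* – Apply Lemma 3.1 to $Y=h(Z)/\alpha$ with $\kappa=32/\rho$, and put $r_k=u_k-g_k/\rho$. Since $\mathbb E_k[u_k]=0$, the left side of (5) is at most
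$$\alpha\,\mathbb E[d\,I(Y)]+\frac1\rho\mathbb E[h(Z)\Lambda]+\sum_{k=1}^n\mathbb E[R_k],\tag{7}$$
where
$$R_k=\mathbb E_k[h(Z)r_k]+\tfrac12\mathbb E_k\Big[\big|h(Z)-\mathbb E_k[h(Z)]\big|\,|u_k|\,\mathbf 1_{|u_k|>\kappa}\Big].$$

Let $J_k=[\mathbb E_k[Z]-2,\mathbb E_k[Z]+2]$. Let $L_k$ be the Lipschitz constant of $\chi$ on $J_k$, and let $c_k=\mathbb E_k[\chi(Z)^2]^{1/2}$. None of these depends on $X_k$. Moreover $Z\in J_k$ and $L_k\le L(Z)$. On $J_k$ we have $|\chi-c_k|\le4L_k$, and therefore
$$|\chi^2-c_k^2|\le8c_kL_k+16L_k^2,\qquad\chi^2\le2c_k^2+32L_k^2 .\tag{8}$$

Consider the first term of $R_k$. Since $\mathbb E_k[r_k]=0$, we may subtract $h(\mathbb E_k[Z])$ from $h(Z)$. The difference is $g_k$ times an average of $\chi^2$ over a subinterval of $J_k$. Thus
$$\mathbb E_k[h(Z)r_k]\le c_k^2\,\mathbb E_k[g_kr_k]+(8c_kL_k+16L_k^2)\,\mathbb E_k|g_kr_k| .$$
We treat the three products by
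$$g_kr_k=\frac\rho2u_k^2-\frac{g_k^2}{2\rho}-\frac\rho2r_k^2,$$
$$8c_kL_k|g_kr_k|\le\frac\rho4c_k^2r_k^2+\frac{64}\rho L_k^2g_k^2,\qquad 16|g_kr_k|\le8\rho u_k^2+\frac{24}\rho g_k^2 .$$

Consider now the second term of $R_k$. If $|u_k|>32/\rho$, then $|u_k|\le\rho u_k^2/32$. Also $|r_k|\ge|u_k|-2/\rho\ge\frac{15}{16}|u_k|$, so $u_k^2\le2r_k^2$. By (8), the oscillation of $h$ on $J_k$ is at most $8c_k^2+128L_k^2$. The second term is therefore at most
$$\frac\rho4c_k^2\,\mathbb E_k[r_k^2]+2\rho L_k^2\,\mathbb E_k[u_k^2].$$

When these estimates are added, the terms in $r_k^2$ cancel:
$$R_k\le c_k^2\Big(\frac\rho2\mathbb E_k[u_k^2]-\frac1{2\rho}\mathbb E_k[g_k^2]\Big)+L_k^2\Big(10\rho\,\mathbb E_k[u_k^2]+\frac{88}\rho\mathbb E_k[g_k^2]\Big).$$
The first bracket does not depend on $X_k$, so $c_k^2$ may be replaced by $\chi(Z)^2$ under the expectation. Summing over $k$,
$$\sum_k\mathbb E[R_k]\le\mathbb E\Big[\chi(Z)^2\Big(\frac\rho2(1-d^2)-\frac\Gamma{2\rho}\Big)\Big]+88\,\mathbb E\Big[L(Z)^2\Big(\rho+\frac\Gamma\rho\Big)\Big].\tag{9}$$

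It remains to bound the first term of (7). For $z\ge0$, the Cauchy–Schwarz inequality gives $\varphi(z)=\mathbb E[G\mathbf 1_{G>z}]\le\sqrt{(1-\Phi(z))/2}$. Hence $I(x)^2\le\min(x,1-x)/2$.

We have $\alpha\le2\sqrt\rho$. By unimodality, $\chi\le\chi(y)$ on at least one side of any point $y$, so
$$\min(h(y),\alpha-h(y))\le2\sqrt\rho\,\chi(y)^2 .$$
It follows that
$$\alpha\,d\,I(Y)\le\sqrt{2\rho}\;d\,\chi(Z)\le\frac\rho2d^2\chi(Z)^2+\mathbf 1_{\chi(Z)>0}.$$
Inserting this and (9) into (7) proves (5). □

*Proof of Theorem 2.1.* – In this proof $C,C_1,C_2$ depend only on $K$, and $C$ may change from line to line. Let $\mu$ be the law of $Z$ and $F$ its distribution function.

*Step 1: reduction to a short interval.* It suffices to prove
$$q(z_2)-q(z_1)\le\sqrt v\,(z_2-z_1)+C\tag{10}$$
under the conditions
$$z_1<z_2,\qquad z_1z_2\ge0,\qquad z_2-z_1\le1/\ell,\qquad\text{where }\ \ell=1+\max(|z_1|,|z_2|).$$
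Indeed, $[z,z']$ can be cut into at most $2+(z'-z)(1+|z|+|z'|)$ such intervals, and $z'-z\le1+(z'-z)(|z|+|z'|)$.

Fix such $z_1,z_2$ and put $\varphi_0=\varphi(\ell-1)$. Then $e^{-\ell^2}\le\varphi_0$, and $\varphi_0\le\varphi\le e\varphi_0$ on $[z_1,z_2]$. For $q(z_1)\le y<q(z_2)$ we have
$$\Phi(z_1)\le F(y)<\Phi(z_2),\qquad\text{hence}\qquad I(F(y))\le e\varphi_0.\tag{11}$$

The standard bounds on Mills' ratio give an absolute constant $c$ such that $H(\Phi(z))\le c(1+|z|)\varphi(z)$ for all $z$. We choose
$$\rho=\sqrt v+\max(K,64c)\,\ell,\qquad\beta=1-\frac{32c\,\ell}\rho\ge\frac12 .$$

*Step 2: consequences of (2).* We have $\rho^2\ge v+K(\sqrt v\,\ell+\ell^2)$. Integrating (2) over $x\ge\ell^2$ gives
$$\mathbb E[(\Gamma+b\Lambda-\rho^2)_+]\le K(\sqrt v+1)e^{-\ell^2}\le K\rho\varphi_0,\qquad \mathbb E[(W-K\rho^2)_+]\le K\varphi_0 .\tag{12}$$

For a closed set $D$, let $D^{+r}$ be its closed $r$-neighborhood. We claim that
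$$\mathbb E[\Gamma\mathbf 1_D(Z)]\le\mathbb E[W\mathbf 1_{D^{+4}}(Z)]\le K\rho^2\mu(D^{+4})+K\varphi_0 .\tag{13}$$
The second inequality follows from (12). The first is trivial if $W=\Gamma$. If $W=\Gamma_+$, we use
$$\mathbb E_k[g_k^2]=\mathbb E_k\mathbb E'[(Z-Z^{(k)})_+^2],\qquad \mathbf 1_D(Z)\le\mathbf 1_{D^{+2}}(\mathbb E_k[Z])\le\mathbf 1_{D^{+4}}(Z).$$
The middle indicator does not depend on $X_k$, so it can be moved inside $\mathbb E_k$. This proves (13).

*Step 3: an inequality with boundary terms.* Let $q(z_1)\le s<t\le q(z_2)$ with $t-s\ge40$. We prove
$$\beta\int_s^tI(F)\le(\rho+C_1)\,\mu((s,t))+C_2\,\rho\,\mu\big((s,s+18]\cup[t-18,t)\big)+C_2\varphi_0 .\tag{14}$$

Let $\zeta$ equal $1$ on $[s+10,t-10]$, vanish outside $(s+9,t-9)$, and be affine on the two remaining unit intervals. We call these intervals the ramps. Put
$$D_0=[s+5,s+14]\cup[t-14,t-5],\qquad D_1=[s+5,t-5].$$
These are the 4-neighborhoods of the ramps and of the support of $\zeta$. They satisfy
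$$D_0^{+4}\subset(s,s+18]\cup[t-18,t),\qquad D_1^{+4}\subset(s,t).$$

For $j\in\mathbb Z$, let $\theta_j(y)=\cos\big(\frac\pi2(y/\sqrt\rho-j)\big)$ if $|y/\sqrt\rho-j|\le1$, and $\theta_j(y)=0$ otherwise. Then $\sum_j\theta_j^2=1$. Each $\chi_j=\zeta\theta_j$ is log-concave, hence unimodal. So Lemma 3.2 applies to each of the finitely many $\chi_j$ that are not identically zero. Denote the corresponding quantities by $\alpha_j$, $p_j$ and $L^{(j)}$.

An interval $[y-4,y+4]$ meets the supports of at most eleven $\theta_j$. Therefore
$$\sum_jL^{(j)}(y)^2\le C\big(\mathbf 1_{D_0}(y)+\rho^{-1}\mathbf 1_{D_1}(y)\big),\qquad\sum_j\mathbf 1_{\chi_j(y)>0}\le2\cdot\mathbf 1_{D_1}(y).$$

By Fubini's theorem, $1-p_j=\alpha_j^{-1}\int\chi_j^2F$. By (11), this number lies in $[\Phi(z_1),\Phi(z_2)]$, so $H(p_j)\le c\,\ell\,I(p_j)$. The left side of (5) is thus at least $\beta\alpha_jI(p_j)$. By concavity of $I$, this is at least $\beta\int\chi_j^2I(F)$.

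Write $\Psi=\zeta^2$ and $\bar h(y)=\int_{-\infty}^y\Psi$. Summing (5) over $j$ gives
$$\beta\int\Psi\,I(F)\le\frac1\rho\mathbb E[\bar h(Z)\Lambda]+\mathbb E\Big[\Psi(Z)\Big(\frac\rho2-\frac\Gamma{2\rho}\Big)\Big]+C\mathcal E,\tag{15}$$
where
$$\mathcal E=\mathbb E\Big[\big(\mathbf 1_{D_0}(Z)+\rho^{-1}\mathbf 1_{D_1}(Z)\big)\Big(\rho+\frac\Gamma\rho\Big)\Big].$$

Let $J_k$ be as in the proof of Lemma 3.2, and let $\varepsilon_k$ be the indicator that $J_k$ meets a ramp. Then $\varepsilon_k$ does not depend on $X_k$, and $\varepsilon_k\le\mathbf 1_{D_0}(Z)$. On $J_k$, the function $\Psi$ has oscillation at most $\varepsilon_k$ and Lipschitz constant at most $2\varepsilon_k$. Subtracting the values of $\bar h$ and $\Psi$ at $\mathbb E_k[Z]$, we obtain
$$\mathbb E_k[\bar h(Z)g_k]\le\big(\mathbb E_k[\Psi(Z)]+\varepsilon_k\big)\mathbb E_k[g_k^2],\qquad-\mathbb E_k[\Psi(Z)g_k]\le2\varepsilon_k\,\mathbb E_k[g_k^2].$$
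Sum over $k$ and take expectations. The first inequality gives
$$\mathbb E[\bar h(Z)\Lambda]\le\mathbb E[\Psi(Z)\Gamma]+\mathbb E[\Gamma\mathbf 1_{D_0}(Z)].$$
The second, with (12) and $0\le b\le2$, gives
$$\mathbb E[\Psi(Z)\Gamma]\le\rho^2\mathbb E[\Psi(Z)]+K\rho\varphi_0+4\,\mathbb E[\Gamma\mathbf 1_{D_0}(Z)].$$

Substituting these two bounds in turn into (15), we find
$$\beta\int\Psi\,I(F)\le\rho\,\mathbb E[\Psi(Z)]+K\varphi_0+C\mathcal E .$$
By (13),
$$\mathcal E\le(K+1)\rho\,\mu(D_0^{+4})+(K+1)\,\mu(D_1^{+4})+2K\varphi_0 .$$
Finally $\mathbb E[\Psi(Z)]\le\mu((s,t))$, and $\int_s^t(1-\Psi)I(F)\le20e\varphi_0$ by (11). This proves (14).

*Step 4: removal of the boundary terms.* For $q(z_1)\le s\le t\le q(z_2)$, put
$$\Delta(s,t)=\beta\int_s^tI(F)-(\rho+C_1)\,\mu((s,t)).$$
This function is bounded. Choose $(s,t)$ with $\Delta(s,t)\ge\sup\Delta-\varphi_0$.

If $t-s<40$, then $\Delta(s,t)\le40e\varphi_0$ by (11). Otherwise, both $\Delta(s+18,t)$ and $\Delta(s,t-18)$ are at most $\Delta(s,t)+\varphi_0$. By (11), this implies
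$$\rho\,\mu((s,s+18])\le(18e+1)\varphi_0,\qquad\rho\,\mu([t-18,t))\le(18e+1)\varphi_0 .$$
Then (14) gives $\Delta(s,t)\le C\varphi_0$. In both cases $\sup\Delta\le C\varphi_0$.

Let $z_1\le w\le w'\le z_2$. We have
$$\mu\big((q(w),q(w'))\big)\le\Phi(w')-\Phi(w)\le e\varphi_0/\ell .$$
Also $1/\beta\le1+64c\,\ell/\rho$, so $(\rho+C_1)/\beta\le\sqrt v+C\ell$. We conclude that
$$\int_{q(w)}^{q(w')}I(F)\le\sqrt v\,\big(\Phi(w')-\Phi(w)\big)+C\varphi_0 .\tag{16}$$

*Step 5: integration.* Suppose that $0\le z_1<z_2$. Let $\omega$ be the positive measure on $[z_1,z_2]$ defined by $\omega([z_1,w])=1/\varphi(w)$. Its total mass is $1/\varphi_0$. Take $w'=z_2$ in (16) and integrate against $\omega(dw)$.

For $q(z_1)\le y<q(z_2)$, the condition $q(w)\le y$ is equivalent to $w\le\Phi^{-1}(F(y))$. Hence $\omega\{w:q(w)\le y\}=1/I(F(y))$, and the left side integrates to $q(z_2)-q(z_1)$. By Fubini's theorem,
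$$\int\big(\Phi(z_2)-\Phi(w)\big)\,\omega(dw)=z_2-z_1 .$$
This proves (10).

If $z_1<z_2\le0$, take $w=z_1$ in (16), and integrate in $w'$ against the measure defined by $\omega([w',z_2])=1/\varphi(w')$. Its only atom is at $z_2$. So $\omega\{w':q(w')>y\}=1/I(F(y))$ for the same range of $y$, and the same computation applies. □

*Proof of Lemma 3.3.* – Fix a realization of $(X_1,\dots,X_n)$ and a maximizer $f^*$ for it. Fix $k$, and write $P$ for integration against the law of $X_k$. Let $g(x)$ be the value of $g_k$ when $X_k$ is replaced by $x$. Then
$$g(x)=\max_f\big(f_k(x)-\eta_f\big),\qquad\text{where}\quad\eta_f=\mathbb E_k[Z]+\mathrm{pen}(f)-\sum_{i\ne k}f_i(X_i).$$
Since $Pg=Pf_k=0$, every $\eta_f$ is nonnegative. Hence $g\le1$.

Put $\eta=\eta_{f^*}=f_k^*(X_k)-g_k$. The function $g+\eta-f^*_k$ is nonnegative and has integral $\eta$. Therefore
$$P(f_k^*g)=Pg^2-P\big[(g+\eta-f_k^*)g\big]\ge Pg^2-\eta .$$
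It follows that
$$0\le P(f_k^*-ag)^2\le P(f_k^*)^2-a(2-a)\,\mathbb E_k[g_k^2]+2a\big(f_k^*(X_k)-g_k\big).$$
The same $f^*$ is used for every $k$. Summing over $k$ thus gives
$$a(2-a)\Gamma+2a\Lambda\le\sigma^2+2aS(f^*).\qquad\square$$

*Proof of Theorem 2.2.* – Replacing $\mathcal F$ by $\mathcal F\cup(-\mathcal F)$ changes neither $\sigma$ nor $m$. So the first form of $Z$ is a special case of the second.

We may assume that $\mathcal F$ is finite. Indeed, along finite classes increasing to $\mathcal F$, the distribution functions decrease to that of $Z$. The quantiles therefore increase to $q$, while the factors (4) stay below $v$. We may also assume $\sigma>0$, since otherwise $Z$ is a.s. constant.

Changing one variable changes each $S(f)$ by at most 2, so $|g_k|\le2$. We check (2) with $W=\Gamma_+$ and $K=32$.

Let $M=\max_f|S(f)|$, $a=\sigma/\sqrt v\in(0,1]$ and $b=2/(2-a)\in[1,2]$. Then $\sigma^2=a^2v$ and $m=(1-a)v$, so $\sigma^2+2am=a(2-a)v$. Lemma 3.3 becomes
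$$\Gamma+b\Lambda\le v+b(M-m).$$
Theorem 1.1(c) of Klein and Rio [10], applied to $\mathcal F\cup(-\mathcal F)$, states that
$$\mathbb P[M\ge m+t]\le\exp\Big(-\frac{t^2}{2(\sigma^2+2m)+3t}\Big),\qquad t>0 .$$
Since $\sigma^2+2m\le2v$, this gives $\mathbb P[M\ge m+2\sqrt{vx}+3x]\le e^{-x}$. The first condition in (2) follows.

For the second condition, let $\Sigma=\max_f\sum_kf_k(X_k)^2$. If $f^*$ is a maximizer for $Z$ and $X_k'$ is the copy of $X_k$, then
$$Z-Z^{(k)}\le f^*_k(X_k)-f^*_k(X_k').$$
Hence $\Gamma_+\le\Sigma+\sigma^2$. Symmetrization and contraction give $\mathbb E[\Sigma]\le\sigma^2+16m$ (see [12] and [14, p. 882]).

Let $\Sigma_k$ be defined like $\Sigma$, with the $k$-th term omitted. Then $0\le\Sigma-\Sigma_k\le1$ and $\sum_k(\Sigma-\Sigma_k)\le\Sigma$. For such variables, [4] gives
$$\log\mathbb E[e^{\Sigma}]\le(e-1)\mathbb E[\Sigma].$$
With probability at least $1-e^{-x}$, we therefore have
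$$\Gamma_+\le2\mathbb E[\Sigma]+x+\sigma^2\le3\sigma^2+32m+x\le32(v+x).$$
Theorem 2.1 now applies. □

*Proof of Corollary 2.3.* – (a) We may assume $v>0$. Define
$$\tilde q(z)=\inf_{0\le w\le z}\big(q(w)+\sqrt v(z-w)\big)\quad(z\ge0),\qquad \tilde q(z)=\sup_{z\le w\le0}\big(q(w)-\sqrt v(w-z)\big)\quad(z\le0).$$
Since $q$ is nondecreasing, $\tilde q$ is nondecreasing and $\sqrt v$-Lipschitz, with $\tilde q(0)=q(0)$. By (3), $|q(z)-\tilde q(z)|\le C(1+z^2)$. Take $T=(\tilde q-q(0))/\sqrt v$.

(b) Both $\mathbb P[Z>q(z)]$ and $\mathbb P[Z<q(-z)]$ are at most $1-\Phi(z)$. Apply (3) to the pairs $(0,z)$ and $(-z,0)$.

(c) Since $\mathbb E[Z]=\mathbb E[q(G)]$, Inequality (3) gives
$$q(z)-\mathbb E[Z]\le\mathbb E\big[(q(z)-q(G))\mathbf 1_{G<z}\big]\le\sqrt v\,\tau(z)+C(1+z^2).$$
The same argument bounds $\mathbb E[Z]-q(-z)$. Conclude as in (b).

(d) The function $\operatorname{dist}(\cdot,A)$ is convex and 1-Lipschitz. By separability and the Hahn–Banach theorem, it is the supremum of countably many affine functions $x^*-\mathrm{pen}(x^*)$, with $\|x^*\|\le1$ and $\mathrm{pen}(x^*)\ge-\operatorname{dist}(0,A)$. The factor (4) is increasing in $\sigma$ and $m$. So Theorem 2.2 gives (3) for $Z=\operatorname{dist}(S,A)$, with the stated $v$. The assumption on $A$ gives $q(z)=0$, and (3) then bounds $q(z+t)$. □

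*Proof of Theorem 2.4.* – (a) The set $\mathcal T$ is compact for locally uniform convergence. By Corollary 2.3(a), every subsequence has a further subsequence along which $(q-q(0))/\sqrt v$ converges pointwise to some $T\in\mathcal T$. Evaluating at $G$ gives the claim.

(b) Let $\lambda$ be a large integer and $n=\lambda^2$. Let the $X_k$ have the uniform law $P$ on a set of $\lambda^{10}$ points. Fix a subset $B$ with $P(B)=1/\lambda$, and let $N$ be the number of observations in $B$. Then $G_\lambda=(N-\lambda)/\sqrt\lambda$ converges in law to $G$ and is bounded in $L^2$.

Put $\theta=1-\lambda^{-1/4}$ and $\mathcal J=\{j\in\mathbb N:|j-\lambda|\le\lambda^{5/8}\}$. For $j\in\mathcal J$, define
$$y_j=\lambda+\theta\sqrt\lambda\;T\Big(\frac{j-\lambda}{\sqrt\lambda}\Big),\qquad w_j=\frac{\theta y_j}j .$$
We have $|y_j-j|\le|j-\lambda|$, so $\theta\le y_j/j\le1/\theta$ for large $\lambda$. Also
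$$0\le y_{j+1}-y_j\le\theta\le y_j/j .$$
Thus $w_j\in[0,1]$ is nonincreasing in $j$, and $jw_j$ is nondecreasing. Consequently
$$\max_{j\in\mathcal J}w_j\min(N,j)=\theta y_N\qquad\text{if }N\in\mathcal J .\tag{17}$$

Let $\mathcal F$ consist of the functions
$$a\big(\mathbf 1_B-P(B)\big)+(1-a)\,w_{|D|}\big(\mathbf 1_D-P(D)\big),\qquad D\subset B,\quad|D|\in\mathcal J,$$
each used in every coordinate. They are centered and take values in $[-1,1]$. Since $nP(D)\le2\lambda^{-7}$, we have $\sigma^2/\lambda\to a^2$.

Consider the event that $N\in\mathcal J$ and the $X_k$ are distinct. By Chernoff's bound and a union bound, its complement has probability $O(\lambda^{-6})$. On this event, the largest number of observations in a set $D\subset B$ of size $j$ is $\min(N,j)$. So (17) gives
$$\max_fS(f)=(1-a)\theta\lambda+\sqrt\lambda\,\big(aG_\lambda+(1-a)\theta^2T(G_\lambda)\big)+O(\lambda^{-7}).$$
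On the same event, $\max_f(-S(f))\le\lambda^{5/8}+1$. Since $a<1$, the displayed quantity equals $Z=\max_f|S(f)|$ for large $\lambda$. On the complement, $0\le Z\le\lambda^2$.

It follows that $(Z-(1-a)\theta\lambda)/\sqrt\lambda$ is bounded in $L^2$ and converges in law to $aG+(1-a)T(G)$. The means therefore converge. The limit has $0$ as its only median, so $q(0)=(1-a)\theta\lambda+o(\sqrt\lambda)$. Finally $m/\lambda\to1-a$, and hence
$$\sqrt{v/\lambda}\ \longrightarrow\ \tfrac12\Big(a+\sqrt{a^2+4(1-a)}\Big)=1 .\qquad\square$$
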